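# Monotone Boundary Conditions for the Laplacian and the Continuity of the Gradient

Claude

*Autonomous unpublished manuscript*

Let $\Omega$ be a smooth bounded domain in $\mathbb R^N$, $N\ge2$, and let $\beta$ be a maximal monotone graph. Brezis proved that the solution of $-\Delta u+u=f$, $-\partial u/\partial n\in\beta(u)$ lies in $H^2(\Omega)$ whatever the graph. We ask for which graphs it is $C^1$ up to the boundary for all $f\in L^p(\Omega)$, $p>N$. This holds if and only if the logarithmic potential of the measure $\beta'$ is continuous as a map into $[0,+\infty]$. Isolated jumps in an otherwise Lipschitz graph satisfy this condition, while some everywhere differentiable functions $\beta$ violate it.

We show first that, for every graph and every such $f$, the solution is differentiable at each boundary point and its normal derivative is continuous. Next we compute the discontinuous part of the tangential gradient near any point where it does not vanish. The criterion follows from this formula. We also find that the $H^2$ theorem extends to $W^{2,q}$, $1<q<\infty$, for all graphs exactly when $q\le2$.

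## I. Regularity valid for every graph.

Let $\Gamma=\partial\Omega$ be of class $C^\infty$, with outward normal $n$. We consider

$$-\Delta u+u=f\ \text{ on }\Omega,\qquad g:=-\frac{\partial u}{\partial n}\in\beta(u)\ \text{ on }\Gamma. \tag{1}$$

We use the following facts from [3], Theorem 12 and its proof. For $f\in L^2(\Omega)$, problem (1) has a unique solution $u\in H^2(\Omega)$. It is the weak $H^2$ limit of the solutions obtained with the Yosida approximations $\beta_\lambda$. If $0\in\beta(0)$, then

$$\|u\|_{H^2}\le C(\Omega)\|f\|_{L^2}. \tag{2}$$

Any point of the graph can be moved to the origin by subtracting from $u$ a smooth function with constant Cauchy data on $\Gamma$. This changes $f$ by a smooth function and does not change the tangential gradient $\nabla_\Gamma u$.

**Theorem 1.** *Let $f\in L^p(\Omega)$, $N<p<\infty$. Then $u$ is Lipschitz continuous and is differentiable at every point of $\overline\Omega$. On $\Gamma$, the function $g$ is continuous, $g\in\beta(u)$ everywhere, and $|\nabla_\Gamma u|$ is upper semicontinuous. If $0\in\beta(0)$, then*

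$$\|\nabla u\|_{L^\infty}+\sup_{a\in\Gamma}\int_0^1\operatorname*{osc}_{\Gamma\cap B(a,r)}g\ \frac{dr}{r}\le C\|f\|_{L^p}, \tag{3}$$

*where $C$ depends only on $\Omega$ and $p$. In particular, $g$ has the modulus of continuity $C\|f\|_{L^p}/\log(1/r)$.*

This modulus cannot be improved (Example 4).

Write $x=(x',y)\in\mathbb R^{N-1}\times\mathbb R$, $B_r^+=\{|x|<r,\ y>0\}$ and $D_r=\{|x'|<r,\ y=0\}$. Let $\nabla'$ be the gradient in $x'$, and set

$$E(v,r)=\frac1r\inf_{\ell\text{ affine}}\ \sup_{B_r^+}|v-\ell|,\qquad M(v,r)=\frac1{|B_r^+|}\int_{B_r^+}|\nabla'v|\,dx .$$

Two lemmas are needed. The first says that $E$ controls the oscillation of the flux, the second that $E$ is controlled by the decrease of $M$.

**Lemma 1.** Let $\mathcal L=\sum a_{ij}\partial_{ij}+\sum c_i\partial_i$, with $|a_{ij}-\delta_{ij}|$ and $|c_i|$ smaller than a suitable dimensional constant. Let $v\in C^2(B_1^+)\cap C^1(B_1^+\cup D_1)$ satisfy $\mathcal Lv=0$. Let $\gamma$ be a nondecreasing function, $\ell$ an affine function, and $\varepsilon>0$. Assume

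$$|v-\ell|\le\varepsilon,\quad|\mathcal L\ell|\le\varepsilon\ \text{ on }B_1^+,\qquad|v_y-\gamma(v)|\le\varepsilon\ \text{ on }D_1 .$$

Then $|\gamma(v)-\ell_y|\le C(N)\varepsilon$ on $D_{1/2}$.

**Proof of Lemma 1.** By symmetry it suffices to prove the upper bound. Put $V=(v-\ell)/\varepsilon$. Given $z_0\in D_{3/4}$, let

$$P=200\big(|x'-z_0|^2+2Ny(1-y)\big)\quad\text{on } z_0+B_{1/8}^+ .$$

We have $\mathcal L(V-P)>0$, and $P>2$ on the spherical part of the boundary. So $V-P$ attains its maximum at a point $z_1\in z_0+D_{1/8}$. There $V(z_1)\ge V(z_0)$ and $V_y(z_1)\le400N$, whence $\gamma(v(z_1))\le\ell_y+C\varepsilon$.

Given $x\in D_{1/2}$, it remains to choose $z_0$ so that $v(z_1)\ge v(x)$. Let $\xi=\nabla'\ell$. If $\xi=0$, take $z_0=x$. If $|\xi|\ge16\varepsilon$, take $z_0=x+\xi/(4|\xi|)$; then $v(z_1)-v(x)\ge|\xi|/8-2\varepsilon\ge0$. If $0<|\xi|<16\varepsilon$, remove $\xi\cdot x'$ from $\ell$ and replace $\varepsilon$ by $17\varepsilon$. This brings us back to the first case. ∎

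**Lemma 2.** There are $\theta\in(0,1/4)$ and $C$, depending only on $N$, with the following property. Let $v\in H^1(B_1^+)$ be bounded and harmonic, with $v_y=\gamma(v)$ on $D_1$, where $\gamma$ is Lipschitz and nondecreasing. Then $M(v,\theta)\le M(v,1)$ and

$$E(v,\theta)\le\tfrac12E(v,1)+C\big(M(v,1)-M(v,\theta)\big). \tag{4}$$

**Proof of Lemma 2.** The function $v$ is locally of class $C^1\cap H^2$ in $B_1^+\cup D_1$. Put $k=\gamma(v)$ and $W=\nabla'v$. Then $W$ is harmonic, and on $D_1$ the vector $W_y=\nabla'k$ is a nonnegative multiple of $W$. Test this system with $\phi W/(|W|^2+\varepsilon^2)^{1/2}$, $\phi\ge0$, and let $\varepsilon\to0$. After even reflection in $y$ we get

$$\Delta|W|\ge2|\nabla'k|\,dx'\quad\text{in }B_1,$$

the right side being a measure carried by $D_1$. Hence $M(v,\cdot)$ is nondecreasing. If $\bar k$ is the mean of $k$ on $D_{1/2}$, the mean value formula and Poincaré's inequality also give

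$$\|k-\bar k\|_{L^1(D_{1/2})}\le C\|\nabla'k\|_{L^1(D_{1/2})}\le C\Theta,\qquad\Theta:=M(v,1)-M(v,1/2).$$

Let $E=E(v,1)$ and let $\ell$ realize it. Lemma 1 gives $|k-\ell_y|\le CE$ on $D_{1/2}$. Let $S$ be the single layer potential with $S_y=(k-\bar k)1_{D_{1/2}}$ on $\{y=0\}$. By Hölder's inequality,

$$\sup_{B_1^+}|S|\le C\|k-\bar k\|_{L^N(D_{1/2})}\le C\min\{E,\ E^{1-1/N}\Theta^{1/N}\}.$$

The function $v-\ell-(\bar k-\ell_y)y-S$ is bounded by $CE$, and its even reflection is harmonic in $B_{1/2}$. Therefore

$$E(v,\theta)\le C\theta E+C\theta^{-1}E^{1-1/N}\Theta^{1/N}.$$

We fix $\theta$ with $C\theta\le1/4$ and apply Young's inequality. ∎

**Proof of Theorem 1.** We may assume $0\in\beta(0)$ and, after rescaling $u$ and $\beta$, that $\|f\|_{L^p}\le1$. Let $\alpha=1-N/p$. Suppose first that $\beta$ is a Lipschitz function, so that $u\in W^{2,p}(\Omega)\subset C^1(\overline\Omega)$. No constant below depends on $\beta$.

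*Estimate I.* Let $\psi$ solve $-\Delta\psi+\psi=|f|$, $\psi=0$ on $\Gamma$, and let $t=\max_\Gamma u=u(a)$. If $t\le0$, then $g\le0$. Otherwise $u\le\psi+t$ on $\Omega$, with equality at $a$, and so

$$g\le\beta(t)=g(a)\le-\frac{\partial\psi}{\partial n}(a)\le C .$$

The lower bound is similar. By the linear theory,

$$\|g\|_{L^\infty}+\|u\|_{W^{1,p}}\le C. \tag{5}$$

Write $u=w+u^0$, where $w$ is harmonic and $u^0=0$ on $\Gamma$. Then $u^0$ is bounded in $C^{1,\alpha}(\overline\Omega)$, and $-\partial w/\partial n=g-h$ with $h=-\partial u^0/\partial n$ bounded in $C^\alpha(\Gamma)$.

For $a\in\Gamma$ we use the chart in which $x'\in T_a\Gamma$ gives geodesic normal coordinates on $\Gamma$ centered at $a$, and $y$ is the distance to $\Gamma$. These charts are uniformly smooth on $B^+_{r_0}$, for a small $r_0$ depending on $\Omega$. In such a chart,

$$\int_{B_r^+}A\nabla w\cdot\nabla\phi+\int_{D_r}m\,(g-h)\phi=0$$

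for all $\phi\in H^1(B_r^+)$ vanishing on the spherical boundary. Here $A$ and $m$ are smooth, $A(0)$ is the identity matrix, and $m(0)=1$. For $b=b(x')$ we have $\int_{D_r}b\phi=-\int_{B_r^+}b\phi_y$. Using (5), we can therefore freeze $A$, $m$ and $h$ and obtain

$$\int_{B_r^+}\nabla w\cdot\nabla\phi+\int_{D_r}(g-h(0))\phi=\int_{B_r^+}G\cdot\nabla\phi,\qquad\Big(r^{-N}\!\int_{B_r^+}|G|^p\Big)^{1/p}\le Cr^\alpha. \tag{6}$$

*Estimate II.* Write $E(r)=E(w,r)$ and $M(r)=M(w,r)$. Let $v$ be the harmonic function on $B_r^+$ which equals $w$ on the spherical boundary and satisfies $v_y=\beta(v)-h(0)$ on $D_r$. It is obtained by convex minimization. For $k\ge0$, monotonicity and (6) give

$$\int|\nabla(w-v-k)^+|^2\le\int G\cdot\nabla(w-v-k)^+ ,$$

and similarly for $v-w$, with $-G$ in place of $G$. The case $k=0$ bounds the mean of $|\nabla(w-v)|$ by $Cr^\alpha$. Stampacchia's truncation argument [11] gives $|w-v|\le Cr^{1+\alpha}$. We apply Lemma 2 to $v(r\,\cdot)/r$ and find

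$$M(\theta r)\le M(r)+Cr^\alpha, \tag{7}$$

$$E(\theta r)\le\tfrac12E(r)+C\big(M(r)-M(\theta r)\big)+Cr^\alpha .$$

When the last inequality is summed over $r_j=\theta^jr_0$, the terms in $M$ telescope. Thus

$$\sum_{j\ge0}E(r_j)\le C. \tag{8}$$

*Estimate III.* Apply Lemma 1 to $w(r\,\cdot)/r$, with $\gamma(t)=\beta(rt)-h(0)$ and $\ell$ the best affine approximation. Since $w$ is bounded in $C^\alpha$, we have $|\nabla\ell|\le Cr^{\alpha-1}$. The first order coefficients of the rescaled Laplacian are $O(r)$, so $|\mathcal L\ell|\le Cr^\alpha$. Hence

$$\operatorname*{osc}_{D_{r/2}}g\le C\big(E(r)+r^\alpha\big).$$

Together with (8), this bounds the integral in (3).

*Arbitrary graphs.* We apply these estimates to $\beta_\lambda$. The functions $u_\lambda$ and $w_\lambda$ converge uniformly and in $H^1$. The fluxes $g_\lambda$ are equicontinuous, so they converge uniformly. Thus (5)–(8) and the bound on the integral in (3) hold for $\beta$. Since the graph is closed, $g\in\beta(u)$ everywhere.

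If $\ell_j$ realizes $E(r_j)$, then $|\nabla\ell_j-\nabla\ell_{j+1}|\le CE(r_j)$. By (8), $w$ is differentiable at $a$, and $|w(x)-w(a)|\le C|x-a|$. The interior gradient estimate for harmonic functions now shows that $|\nabla w|\le C$ on $\Omega$. It also shows that $\nabla w(a)$ is the nontangential limit of $\nabla w$ at $a$. This proves (3) and the differentiability of $u$.

*Blow-up.* Take $a_j\to a$ in $\Gamma$ and $\rho_j\to0$, and consider $(w(\rho_j\,\cdot)-w(0))/\rho_j$ in the chart centered at $a_j$. A subsequence converges locally uniformly to a Lipschitz function on the half-space. The gradients converge boundedly, and pointwise for $y>0$. By (6) and the continuity of $g$, the limit is harmonic, with constant $y$-derivative $g(a)-h(a)$ on $\{y=0\}$. By reflection and Liouville's theorem it is affine. Taking $a_j=a$, we see that $g(a)$ is the pointwise value of $-\partial u/\partial n$.

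Fix a radial function $\Phi\ge0$ in $C_c^\infty(B_1)$ with $\int_{\mathbb R^N}\Phi=1$. Put $\Phi_r=r^{-N}\Phi(\cdot/r)$ and

$$\xi(r)=2\int_{B_r^+}\nabla'w\ \Phi_r\,dx\ \in T_a\Gamma\subset\mathbb R^N .$$

The compactness argument just given provides a nondecreasing function $\varepsilon(r)$, independent of $a$ and tending to $0$ with $r$, such that

$$\sup_{x'\in D_1}\Big|\frac{u(rx')-u(0)}r-\xi(r)\cdot x'\Big|+\big|M(r)-|\xi(r)|\big|\le\varepsilon(r). \tag{9}$$

In particular $\xi(r)\to\nabla_\Gamma u(a)$ and $M(r)\to|\nabla_\Gamma u(a)|$ as $r\to0$. Iterating (7), we get

$$|\nabla_\Gamma u(a)|\le M(r)+Cr^\alpha. \tag{10}$$

For fixed $r$, both $M(r)$ and $\xi(r)$ depend continuously on $a$. So $|\nabla_\Gamma u|$ is an infimum of continuous functions, and is upper semicontinuous. ∎

## II. The tangential gradient and the potential of $\beta'$.

Let $I=\operatorname{Int}D(\beta)$. On $I$ the derivative $\mu=\beta'$ is a nonnegative Radon measure. For $t\in I$ put

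$$d(t)=\min\{1,\tfrac12\operatorname{dist}(t,\mathbb R\setminus I)\},\qquad\nu(t,r)=\mu([t-r,t+r]),$$

$$U(t)=\int_I\log^+\frac{d(t)}{|t-s|}\,d\mu(s)=\int_0^{d(t)}\nu(t,r)\,\frac{dr}r\ \in[0,+\infty]. \tag{11}$$

By Fatou's lemma, $U$ is lower semicontinuous. It is finite at $t$ exactly when $\beta$ satisfies a Dini condition at $t$. The cutoff $d(t)$ plays no essential role, because for small $R>0$ the integral of $\nu(t,r)/r$ over $(R,d(t))$ is continuous in $t$.

**Theorem 2.** *Let $f\in L^p(\Omega)$, $p>N$. Let $a_0\in\Gamma$ be a point where $\xi_0=\nabla_\Gamma u(a_0)\ne0$, and let $t_0=u(a_0)$. Then $t_0\in I$ and $U(t_0)<+\infty$. Moreover, as $a\to a_0$ on $\Gamma$,*

$$\nabla_\Gamma u(a)=\Big(|\xi_0|-\frac{U(u(a))-U(t_0)}{\pi}\Big)^+\frac{\xi_0}{|\xi_0|}+o(1). \tag{12}$$

**Remark.** The right side is $o(1)$ where $U(u(a))=+\infty$. Neither the dimension nor the domain appears in (12), and $f$ enters only through $u$ and $\xi_0$.

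**Proof of Theorem 2.** On $\Gamma$ the function $u$ takes values on both sides of $t_0$, so $t_0\in I$. Let $L\ge1$ exceed the Lipschitz constant of $w$ in all the charts, and fix $0<\delta<|\xi_0|/2$. We take $R$ small, with $[t_0-2LR,t_0+2LR]\subset I$. We then take $a$ so close to $a_0$ that $t=u(a)$ satisfies $|t-t_0|\le LR$ and that $|\xi(R)|>\delta$. Constants may now depend on the solution, on $\beta$ and on $\delta$, but not on $a$ or $R$.

*A differential equation for $\xi(r)$.* Since $\Phi$ is radial, there is a radial $\Psi\in C_c^\infty(B_r)$ with $\nabla\Psi=-x\Phi_r$. Then $\Delta\Psi=r\,\partial_r\Phi_r$. For $i<N$ we have $\partial_y\partial_i\Psi=0$ on $\{y=0\}$, so two integrations by parts give

$$r\xi_i'(r)=2\int_{B_r^+}\partial_iw\,\Delta\Psi=2\int_{B_r^+}\nabla w\cdot\nabla\partial_i\Psi .$$

Taking $\phi=\partial_i\Psi=-x_i\Phi_r$ in (6), we obtain

$$r\xi'(r)=2\int_{D_1}g(rx')\,x'\,\Phi(x',0)\,dx'+O(r^\alpha). \tag{13}$$

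Define

$$\kappa(\tau)=2\int_{D_1\cap\{x_1>\tau\}}x_1\,\Phi(x',0)\,dx' .$$

This function is Lipschitz and vanishes for $|\tau|\ge1$. In polar coordinates, $\kappa(0)=2|B^{N-2}|/|S^{N-1}|=1/\pi$, where $B^{N-2}$ is the unit ball of $\mathbb R^{N-2}$.

Suppose that $r\le R$ and $|\xi(r)|\ge\delta$. Put $e(r)=\xi(r)/|\xi(r)|$ and $K=[t-Lr,t+Lr]$. Since $g\in\beta(u)$, we can write on $D_1$

$$g(rx')=\text{const}+\int_K\chi(x',s)\,d\mu(s),\qquad1_{\{u(rx')>s\}}\le\chi(x',s)\le1_{\{u(rx')\ge s\}} .$$

By (9), $\chi(\cdot,s)$ agrees with the indicator function of $\{t+r\xi(r)\cdot x'>s\}$ outside a slab of width $2\varepsilon(r)/\delta$. The constant contributes nothing to (13). Hence

$$r\xi'(r)=e(r)\int_K\kappa\Big(\frac{s-t}{r|\xi(r)|}\Big)d\mu(s)+O\big(\varepsilon(r)\mu(K)+r^\alpha\big).$$

Let $\rho(r)=r^{-1}\int_K|s-t|\,d\mu(s)$. The integral of $\kappa$ above differs from $\nu(t,r)/\pi$ by at most $C\rho(r)$, and $\mu(K)\le\nu(t,r)+\rho(r)$. Therefore

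$$\Big|r\xi'(r)-\frac1\pi\nu(t,r)\,e(r)\Big|\le C\big(\varepsilon(r)\nu(t,r)+\rho(r)+r^\alpha\big). \tag{14}$$

By Fubini's theorem, $\int_0^R\rho(r)\,dr/r\le L\,\nu(t_0,2LR)$.

*Integration.* Put

$$J(r)=\frac1\pi\int_r^R\nu(t,s)\,\frac{ds}s,\qquad\eta(R)=\nu(t_0,2LR)+R^\alpha .$$

Assume $|\xi|\ge\delta$ on $[r,R]$. Integrating the components of (14) parallel and orthogonal to $e$, we find

$$\big||\xi(r)|-|\xi(R)|+J(r)\big|+|e(r)-e(R)|\le C\big(\varepsilon(R)J(r)+\eta(R)\big). \tag{15}$$

Since $|\xi|\le L$, it follows for small $R$ that $J(r)\le C$.

For $a=a_0$ and $R$ small, we have $|\xi|\ge\delta$ on all of $(0,R]$. Thus $J(0)\le C$, which means that $U(t_0)<+\infty$. In particular $\mu$ has no atom at $t_0$, and $\eta(R)\to0$. So the right side of (15) is bounded by a quantity $\sigma(R)$ which is independent of $a$ and tends to $0$ with $R$.

*Conclusion.* Let $F=(|\xi(R)|-J(0))^+e(R)$, where $J(0)\in[0,+\infty]$.

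If $|\xi|>\delta$ on $(0,R]$, we let $r\to0$ in (15) and get $|\nabla_\Gamma u(a)-F|\le C\sigma(R)$.

Otherwise let $r$ be the largest radius in $(0,R)$ with $|\xi(r)|=\delta$. Since $J(0)\ge J(r)$, (15) gives $|F|\le\delta+\sigma(R)$. By (9) and (10), $|\nabla_\Gamma u(a)|\le\delta+\varepsilon(R)+CR^\alpha$.

In both cases,

$$|\nabla_\Gamma u(a)-F|\le2\delta+C\sigma(R)+\varepsilon(R)+CR^\alpha .$$

Now let $a\to a_0$ with $R$ fixed. Then $\xi(R)$ tends to its value at $a_0$, and

$$\pi J(0)=U(t)-U(t_0)+\int_0^R\nu(t_0,s)\,\frac{ds}s+o(1).$$

As $R\to0$, the value of $\xi(R)$ at $a_0$ tends to $\xi_0$ and the last integral tends to $0$. Since $\delta$ is arbitrarily small, (12) follows. ∎

## III. Continuity of the gradient and Sobolev regularity.

**Theorem 3.** *Let $p>N$. The following are equivalent:*

(a) *$U$ is continuous from $I$ into $[0,+\infty]$;*

(b) *$u\in C^1(\overline\Omega)$ for every $f\in L^p(\Omega)$;*

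(c) *$u\in C^1(\overline\Omega)$ for every $f\in C^\infty(\overline\Omega)$.*

*If they fail, there is an $f\in C^\infty(\overline\Omega)$ whose solution belongs to no $W^{2,q}(\Omega)$ with $q>2$ and to no $H^s(\Omega)$ with $s>2$.*

We need the converse of the first assertion of Theorem 2: every level at which $U$ is finite is crossed transversally by some solution.

**Lemma 3.** Let $t_0\in I$ and $U(t_0)<+\infty$. Fix one of the charts and write $x'=(x_1,x'')$. There are $r>0$ and $f\in C^\infty(\overline\Omega)$ such that each boundary segment $\{(x_1,x''):|x_1|<r\}$, $|x''|<r$, contains a point where $u=t_0$ and $\partial_1u\ge1/2$. (If $N=2$ there is a single segment.)

**Proof of Lemma 3.** We may assume $t_0=0$ and $\beta(0)=\{0\}$. Write $\nu(r)=\nu(0,r)$. Then

$$\tfrac12\,\nu(r)\log\frac1r\le\int_r^{\sqrt r}\nu(s)\,\frac{ds}s\to0\quad\text{as }r\to0. \tag{16}$$

Choose $\phi\in C_c^\infty(B_4)$, even in $y$, with $\phi=x_1$ on $B_2$ and $|\phi|\le4$. Let $v=r\phi(\cdot/r)$ in the chart and $v=0$ elsewhere, so that $\partial v/\partial n=0$. Take $f=-\Delta v+v$. By (3), the solution $u$ has Lipschitz constant at most $C/r$. The function $z=u-v$ satisfies $-\Delta z+z=0$ and $\partial z/\partial n=-g$.

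Let $Z\ge0$ solve $-\Delta Z+Z=0$, $\partial Z/\partial n=\nu(4r)1_{D_{4r}}$. At boundary points where $z>Z$ we have $u>v$, hence $g\ge-\nu(4r)1_{D_{4r}}$. Testing with $(z-Z)^+$ gives $z\le Z$, and in the same way $z\ge-Z$. The standard bounds for the Neumann function and (16) give

$$|z|\le Z\le C\nu(4r)\,r\log(1/r)=o(r).$$

So $u$ changes sign on each of the segments. Also $|u|\le5r$, and therefore $|g|\le\nu(5r)$.

Let $a\in\Gamma$ be any zero of $u$. Then $|g(x)|\le\nu(C|x-a|/r)$ for $|x-a|\le r^2$. The gradient of the Neumann function is bounded by $C|x-a|^{1-N}$, and $\nabla z(a)$ is the limit of $\nabla z$ along the normal. Hence

$$|\nabla z(a)|\le C\int_\Gamma\frac{|g(x)|}{|x-a|^{N-1}}\,d\Gamma\le C\int_0^{Cr}\nu(s)\,\frac{ds}s+C\nu(5r)\log\frac1r .$$

The right side tends to $0$ with $r$, while $\partial_1v=1$ on $D_{2r}$. ∎

**Proof of Theorem 3.** Assume (a). At a point of $\Gamma$ where $\nabla_\Gamma u=0$, the tangential gradient is continuous because its norm is upper semicontinuous. At every other point it is continuous by (12). The normal derivative is continuous by Theorem 1. Thus the bounded harmonic function $\nabla w$ has continuous nontangential boundary values. It is their Poisson integral, so it is continuous on $\overline\Omega$. This proves (b), and (b) implies (c).

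Suppose that (a) fails at $t_0$. By lower semicontinuity, $U(t_0)<+\infty$ and there are $t_j\to t_0$ and $c>0$ with $U(t_j)\ge U(t_0)+c$. Take $f$ as in Lemma 3. On each segment, let $a_0$ be the point given by that lemma. There are points $a_j\to a_0$ on the segment with $u(a_j)=t_j$, and (12) gives

$$\limsup\,\partial_1u(a_j)\le\Big(1-\frac c{\pi|\xi_0|}\Big)^+\partial_1u(a_0)<\partial_1u(a_0).$$

So $u$ is not $C^1$ on any of the segments, and (c) fails.

If $u$ were in $W^{2,q}(\Omega)$ with $2<q<\infty$, its trace would be in $W^{2-1/q,q}(\Gamma)$. Its restriction to almost every segment would belong to the same space in one variable, which is contained in $C^1$. This is impossible. The same argument excludes $H^s(\Omega)$ for $s>2$. ∎

Below the exponent $2$ no condition on the graph is needed.

**Theorem 4.** *Let $0\in\beta(0)$, $1<q\le2$ and $f\in L^2(\Omega)$. Then $\|u\|_{W^{2,q}}\le C(\Omega,q)\|f\|_{L^q}$.*

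**Proof of Theorem 4.** In view of (2), we may assume $q<2$. For two data $f,\hat f$, the fluxes satisfy

$$\|g-\hat g\|_{L^1(\Gamma)}\le\|f-\hat f\|_{L^1(\Omega)}$$

(see [5]; for $\beta_\lambda$, test with an approximation of $\operatorname{sign}(u-\hat u)$, then let $\lambda\to0$).

On $\Gamma\times\Gamma$ put $Qg=(g(x)-g(z))/|x-z|$, and use the measure $dm=|x-z|^{2-N}d\Gamma_x\,d\Gamma_z$. Then $\|Qg\|_{L^q(m)}$ is the seminorm of $W^{1-1/q,q}(\Gamma)$. If $|Qg|>\tau$, then $|x-z|<2\max(|g(x)|,|g(z)|)/\tau$. Hence $m\{|Qg|>\tau\}\le C\|g\|_{L^1}/\tau$.

Take $\hat f=f1_{\{|f|\le\tau\}}$. We apply the last inequality to $g-\hat g$, and (2) to $\hat g$, and get

$$m\{|Qg|>\tau\}\le\frac C\tau\int_{\{|f|>\tau\}}|f|+\frac C{\tau^2}\int_{\{|f|\le\tau\}}|f|^2 .$$

Integration against $\tau^{q-1}d\tau$ gives $\|Qg\|_{L^q(m)}\le C\|f\|_{L^q}$. Since also $\|g\|_{L^1}\le\|f\|_{L^1}$, this bounds $g$ in $W^{1-1/q,q}(\Gamma)$. The linear estimate for the Neumann problem completes the proof. ∎

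## IV. Some examples.

Throughout this section $f\in L^p(\Omega)$, $p>N$.

**Example 1.** The function $U$ is continuous at every point where it is infinite. By dominated convergence, it is also continuous wherever $\beta$ has a Dini modulus of continuity in a neighborhood. So all solutions are $C^1$ if $\beta$ is locally Hölder continuous on $I$ away from its jumps and the jumps form a closed subset of $I$. No condition is needed at the ends of $D(\beta)$. The same conclusion holds if $\beta$ is smooth away from $0$ and equals $\operatorname{sign}t/\log(1/|t|)$ near $0$, since then $U(0)=+\infty$.

**Example 2.** Let $\beta(0)=0$ and $\mu=\sum_{j\ge1}4^{-j}\mu_j$, where $\mu_j$ is a smooth probability density supported within distance $e^{-8^j}$ of $2^{-j}$. Then $\beta$ is smooth away from $0$ and $\beta(t)=O(t^2)$, so $\beta$ is differentiable everywhere. We have $U(0)<+\infty$ and $U(2^{-j})\ge2^j$. Hence some smooth $f$ has a solution which is not $C^1$ and lies in no $W^{2,q}$, $q>2$. This shows that the range in Theorem 4 cannot be extended upwards. If we add to this $\beta$ a jump at $0$, however small, all solutions become $C^1$ by Example 1.

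**Example 3.** Suppose $U=+\infty$ on a dense subset of $I$, as happens when the jumps of $\beta$ are dense. By Theorem 2, $\nabla_\Gamma u$ vanishes on a dense subset of $\Gamma$. So it is discontinuous at every point where it is not zero, although it exists everywhere and is bounded. A solution is then $C^1$ only if it is constant on each component of $\Gamma$.

This behavior is typical in the sense of Baire among continuous nondecreasing functions on $\mathbb R$, with locally uniform convergence. Indeed, for each rational $t$, the map $\beta\mapsto U(t)$ is lower semicontinuous and is infinite on a dense set, hence on a dense $G_\delta$.

**Example 4.** Let $\omega>0$ be nondecreasing, with $\omega(r)\log(1/r)\to0$ as $r\to0$. Choose $t_j\downarrow0$ so fast that the numbers $m_j=j\,\omega(jt_j)$ satisfy $\sum m_j\log(1/t_j)<\infty$. Let $\beta(0)=0$ and $\mu=\sum m_j\delta_{t_j}$. Then $U(0)<+\infty$, and Lemma 3 gives a smooth $f$ and a point $a\in\Gamma$ with $u(a)=0$, $\nabla_\Gamma u(a)\ne0$. For large $j$ there are $a_j\in\Gamma$ with $u(a_j)=2t_j$ and $|a_j-a|\le Ct_j\le jt_j$. Then

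$$g(a_j)-g(a)\ge m_j\ge j\,\omega(|a_j-a|).$$

Thus the modulus in Theorem 1 is optimal.

**Comments.** For arbitrary graphs, the strongest earlier results known to us are the $H^2$ theorem of [3] and Lipschitz bounds obtained from the maximum principle for tangential derivatives, which go back to [4]. We claim no novelty for the Lipschitz bound in (3).

Continuity of the gradient has been studied for particular graphs. For the Signorini graph, see Frehse [9] and Caffarelli [6]; the optimal $C^{1,1/2}$ regularity is due to Athanasopoulos and Caffarelli [2]. A graph with one jump is treated by Allen, Lindgren and Petrosyan [1], and power laws by Danielli and Jain [7]. For these graphs, the Hölder estimates in that literature are stronger than the conclusion of Theorem 3. We have not found in earlier work the differentiability and the Dini estimate of Theorem 1 for general graphs, the formula (12), or the criterion.

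Several devices are borrowed. The quadratic barrier in Lemma 1 is of the kind used in [6]. Lemma 2 starts from Kato's inequality [10]. Summing comparison errors over scales is the usual scheme for potential estimates, as in [8]. Theorem 4 is an instance of nonlinear interpolation in the manner of Tartar [12].

**Problem.** Characterize the graphs for which every solution with smooth data has a Hölder continuous gradient. This requires a rate for the decay of $\nabla_\Gamma u$ near its zeros, which (12) does not provide.
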